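# THE CRITICAL WINDOW OF THE ACCURACY THRESHOLD IN ENTROPY-REGULARIZED BINARY GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate equilibria of entropy-regularized binary games are known to be easy to compute above an explicit accuracy barrier and PPAD-complete below it, provided the tolerance keeps an inverse-polynomial distance from the barrier. We determine what happens closer to it. At fixed interaction strength, with $n$ players and a tolerance $\Delta$ below the barrier, we give a deterministic algorithm whose running time is polynomial in the input and doubly exponential in $n\Delta$. The barrier itself is therefore tractable, as is a window of width $\Omega(\log\log n/n)$ beneath it. For the regularized best-response gap, the problem becomes PPAD-complete at $\Delta=\epsilon\log n/n$, for every fixed $\epsilon>0$. For this gap, both scales are optimal unless PPAD has subexponential-time algorithms.

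## 1 INTRODUCTION

An entropy bonus makes each player's best response smooth, but strongly coupled responses can still be hard to reconcile. For binary games, Anonymous (2026), cited below as [A], located the accuracy at which this difficulty begins. The algorithms of [A] need a margin above that accuracy, and the reductions need a margin below it. Equality and very small margins were left open. We show that the transition lies strictly below the barrier, at a distance that depends on the number of players.

**Model and Accuracy.** We use the model of [A]. A profile is a point $x\in[-1,1]^n$, where player $i$ takes its first action with probability $(1+x_i)/2$. The logit response and its *gain* are

$$F(x)=\tanh(Ax+b),\qquad \kappa=\rho(|A|),$$

with $\rho$ the spectral radius and $|A|$ the entrywise absolute value. The number $(Ax+b)_i$ is the *field* of player $i$. The error of a profile is $\mathcal L_\ell(x)=\max_i\ell(x_i,F_i(x))$. Throughout, $\ell$ is either the residual $|x-y|$ or the Bernoulli KL divergence

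$$d(x,y)=\frac{1+x}{2}\log\frac{1+x}{1+y}+\frac{1-x}{2}\log\frac{1-x}{1-y}.$$

In a game with rationality $\lambda$, meaning entropy coefficient $1/\lambda$, the largest unilateral improvement in regularized payoff is $\mathcal L_d(x)/\lambda$.

For $a>1$, let $s_a$ be the positive root of $s=\tanh(as)$. The *barrier* is

$$\mathfrak H(a)=\max_{0\le z\le s_a}\ell(z,\tanh(az)),$$

and $\mathfrak H(a)=0$ for $a\le1$. It is written $\mathfrak B$ for the residual and $\mathfrak G$ for KL.

Theorem 1.1 of [A] attains tolerance $\mathfrak H(\kappa)+\delta$ in time polynomial in the input and $1/\delta$, with bounded gain in the KL case. Theorem 1.2 of [A] proves PPAD-hardness at gain $K$ and tolerance $\mathfrak H(K)-\Delta$, with residual tolerances restricted to lie below $2/3$. For small $\Delta$, that reduction turns a source of size $N$ into $O(N\Delta^{-1}\log\Delta^{-1})$ players. In terms of $n$, it therefore covers $\Delta\ge n^{-1+\epsilon}$.

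### 1.1 Contributions and Main Results

Inputs are rational, and $B$ denotes their total bit length. Our algorithm accepts every positive tolerance. Its cost depends on the *deficit*, the amount by which the tolerance falls short of the barrier.

**Theorem 1.1 (Algorithm Without a Margin).** *Fix either loss. Given rational $A,b$ and $g>0$, put*

$$\Delta=\max\{0,\mathfrak H(\kappa)-g\},\qquad D=2+\kappa+1/g.$$

*A deterministic algorithm finds a rational $x$ with $\mathcal L_\ell(x)\le g$ in time*

$$D^{\exp(O(1+D^4n\Delta))}\operatorname{poly}(B),$$

*with absolute implied constants. In particular, every positive $g\ge\mathfrak H(\kappa)$ is attained in time $\operatorname{poly}(B,\kappa,1/g)$.*

This contains Theorem 1.1 of [A]. There $1/g\le1/\delta$, and the gain is bounded in the KL case. In the residual case $g\ge1$ is trivial, while $g<1$ gives $\delta\le1-\mathfrak B(\kappa)\le2/\sqrt\kappa$, as one sees by testing $z=1/\sqrt\kappa$.

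The lower bound starts from 2D-Brouwer, a PPAD-complete problem recalled in Section 4.1.

**Theorem 1.2 (Hardness at a Logarithmic Deficit).** *For every rational $K>1$ there is an integer $C$ with the following property. Given a 2D-Brouwer instance of size $N\ge C$ and any $n\ge N^C$, one can construct in time $\operatorname{poly}(n)$ an $n$-player binary polymatrix game with gain exactly $K$, payoffs in $[-1,1]$, and rationality $N^C$. Every profile satisfying*

$$\mathcal L_d(x)\le\mathfrak G(K)-\frac{C\log N}{n}$$

*yields a solution of the instance in polynomial time.*

To compare the two theorems, fix a rational $K>1$. Let $\mathrm{Logit}(f)$ be the search problem restricted to instances with

$$\kappa\le K,\qquad g\ge\max\{\mathfrak H(K)-f(n),\ \mathfrak H(K)/2\}.$$

Optimality statements use the following assumption, which says that PPAD does not have subexponential-time algorithms.

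**Hypothesis H.** For some $\gamma>0$, no deterministic algorithm solves 2D-Brouwer in time $O(2^{N^\gamma})$.

**Corollary 1.3 (The Critical Window).**

*(a) For both losses and some $c_1>0$, $\mathrm{Logit}(c_1\log\log n/n)$ is solvable in polynomial time.*

*(b) For both losses and $f(n)=o(\log n/n)$, $\mathrm{Logit}(f)$ is solvable in time $2^{n^{o(1)}}\operatorname{poly}(B)$. Under H it is therefore not PPAD-hard.*

*(c) For KL and every $\epsilon>0$, $\mathrm{Logit}(\epsilon\log n/n)$ is PPAD-complete.*

*(d) For KL, under H, there is $c_2$ such that $\mathrm{Logit}(c_2\log\log n/n)$ is not solvable in polynomial time.*

Table 1: Complexity at fixed gain $K>1$ and tolerance $\mathfrak H(K)-\Delta$. The first three rows were not classified in [A].

| Deficit $\Delta$ | Bernoulli KL | Residual |
|---|---|---|
| From $0$ to $c_1\log\log n/n$ | Polynomial | Polynomial |
| From $c_2\log\log n/n$ to $o(\log n/n)$ | Subexponential; not polynomial under H | Subexponential |
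| $\epsilon\log n/n$ | PPAD-complete | Open |
| $n^{-1+\epsilon}$ | PPAD-complete [A] | PPAD-complete if $\mathfrak B(K)<2/3$ [A] |

**Scope of the Lower Bound.** The games of Theorem 1.2 have growing rationality and degree, whereas those of [A] keep both bounded. For that smaller class, and for the residual when $\mathfrak B(K)<2/3$, combining our algorithm with the reduction of [A] places the transition at $\Delta=n^{-1+o(1)}$. We do not determine the lower-order factors in those cases.

### 1.2 Related Work

The closest work is [A]. From it we take the barrier, the clipped response, and the use of sign-preserving relay chains to lower the gain of a feedback loop. Logit equilibria go back to McKelvey and Palfrey (1995), and Wang (2026) studies spectral conditions for their stability. Faster solvers for max-norm contractions (Soleymani and Farina, 2026) can be applied to the clipped map, but clipping to a contraction gives no guarantee below the barrier.

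Our elimination lemma is motivated by the coarsening of Markov chains through the roots of random spanning forests (Avena and Gaudillière, 2013; Avena et al., 2017). That work relates a killing rate to hitting times and to the Schur complement on the roots. We need a deterministic selection for matrices whose spectral radius may exceed one. We obtain it by rounding one coordinate at a time, in the spirit of Ageev and Sviridenko (2004).

The outer layer of our reduction uses known ideas. The labeling problem is a form of StrongSperner (Deligkas et al., 2024), and outvoting badly placed samples goes back to Daskalakis et al. (2009). Gray codes are a standard way to contain an unstable bit (Friedrichs et al., 2016). Hansen et al. (2026) prove PPAD-hardness by reading feedback values as Gray codes and evaluating several copies of a labeling circuit. Rubinstein (2016) makes End-of-Line local by recording intermediate computations. The new component here is a register that produces an $m$-digit Gray code with amplification polynomial in $m$. Its nested structure resembles the Chinese rings puzzle.

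### 1.3 Proof Roadmap

Both bounds come from the total excess feedback available at deficit $\Delta$, which is of order $n\Delta$.

1. **Elimination (Section 2).** If a nonnegative matrix has row sums at most $1+\theta$, one can eliminate a contracting block so that the remaining off-diagonal entries sum to $O(\theta n)$.

2. **Algorithm (Section 3).** The eliminated players use a clipped response. The others split into groups of size $2^{O(1+n\Delta)}$, which can be solved in sequence by exhaustive search.

3. **Hardness (Section 4).** A deficit of order $\log N/n$ pays for a constant number of feedback loops with amplification $N^{O(1)}$. Six such loops suffice to encode 2D-Brouwer.

## 2 SCALAR ESTIMATES AND AN ELIMINATION LEMMA

We first collect the facts about a single response, and then prove the matrix lemma behind the algorithm.

### 2.1 Scalar Estimates

Let $\Phi(x)\in[-\log2,0]$ be the negative entropy of the mixed action $x$. Then

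$$d(x,\tanh h)=\Phi(x)-hx+\log(2\cosh h),\qquad \partial_xd=\operatorname{artanh}x-h,\qquad \partial_hd=\tanh h-x.\tag{1}$$

In particular, $\ell(x,\tanh h)$ is $2$-Lipschitz in $h$ for both losses. The *clipped response* is $\chi_a(t)=\operatorname{sgn}(t)\min\{|t|/a,\tanh|t|\}$.

**Lemma 2.1 ([A], Theorem 2.2, Corollary 2.3, Lemmas A.2 and B.3).**

*(i) For $a\ge1$, $\chi_a$ is $1/a$-Lipschitz and $\sup_t\ell(\chi_a(t),\tanh t)=\mathfrak H(a)$. The function $\mathfrak H$ is nondecreasing and $1$-Lipschitz.*

*(ii) If $z$ lies between $0$ and $\tanh h$, then $\ell(x,\tanh h)\le\ell(z,\tanh h)+(|h|+1)|x-z|$ for every $x\in[-1,1]$.*

*(iii) Given rational $A$ and $\tau>0$, one can compute in polynomial time rational $q$ and $v\ge\mathbf1$ with $\kappa<q\le\kappa+\tau$ and $|A|v\le qv$.*

We also need to convert a deficit into a change of gain, to evaluate the barrier, and to round safely near $\pm1$.

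**Lemma 2.2.** *The following hold for both losses.*

*(i) If $1\le a\le q$, then $\mathfrak H(a)\le\big(1-(q-a)/q^2\big)\mathfrak H(q)$.*

*(ii) For rational $a\ge1$ and $\tau>0$, one can approximate $\mathfrak H(a)$ within $\tau$ in time polynomial in $a$, $1/\tau$, and the input length. If $\mathfrak H(a)>\tau$, one can also find a rational $z\in(0,s_a)$ with $\ell(z,\tanh(az))\ge\mathfrak H(a)-\tau$.*

*(iii) Let $1/\eta$ be a positive integer. If $x$ is obtained by rounding $y\in(-1,1)$ away from zero to a multiple of $\eta$, then $\ell(x,y)\le\eta$.*

*Proof.* (i) The function $\ell(\cdot,y)$ is convex and is minimized at $y$. Hence $u\mapsto\ell(\min\{ut,\tanh t\},\tanh t)$ is convex for each $t\ge0$. By Lemma 2.1(i), $u\mapsto\mathfrak H(1/u)$ is the supremum of these functions on $(0,1]$. It is therefore convex, and it vanishes at $1$. For $q>1$ this gives

$$\mathfrak H(a)\le\Big(1-\frac{1/a-1/q}{1-1/q}\Big)\mathfrak H(q)\le\Big(1-\frac{q-a}{q^2}\Big)\mathfrak H(q).$$

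The case $q=1$ is trivial.

(ii) Assume $a>1$. The function $J(z)=\ell(\min\{z,\tanh(az)\},\tanh(az))$ has maximum $\mathfrak H(a)$ on $[0,1]$ and vanishes outside $(0,s_a)$. On that interval, depending on the loss, its derivative is

$$a\operatorname{sech}^2(az)-1\qquad\text{or}\qquad a(\tanh(az)-z)-(az-\operatorname{artanh}z).$$

Each is a difference of two numbers in $[0,a]$. So $J$ is $a$-Lipschitz, and it suffices to evaluate it within $\tau/4$ on a grid of mesh $\tau/(2a)$.

(iii) The residual case is immediate. For KL, assume by symmetry that $0\le y\le x\le1$. The second term of $d(x,y)$ is nonpositive, and the first is at most $\log(1+\eta)$. □

### 2.2 Eliminating a Contracting Block

For a nonnegative matrix $M$ and a partition $[n]=X\cup S$ with $\rho(M_{SS})<1$, define

$$Q=M_{XX}+M_{XS}(I-M_{SS})^{-1}M_{SX}.\tag{2}$$

The entry $Q_{ij}$ is the total weight of walks from $i$ to $j$ whose interior vertices lie in $S$. Either part of the partition may be empty.

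**Lemma 2.3 (Elimination).** *Let $M\ge0$ be a rational $n\times n$ matrix with row sums at most $1+\theta$, where $\theta>0$ is rational. In polynomial time one can find a partition with $\rho(M_{SS})<1$ and*

$$\sum_{i,j\in X,\ i\ne j}Q_{ij}\le6\theta n,\qquad Q\mathbf1\le(1+7\theta n)\mathbf1.$$

The first bound is on the sum over all pairs. The set $X$ may be large, but its members interact mostly with themselves.

*Proof.* We relax membership in $S$ to a vector $t\in[0,1]^n$. Put $T=\operatorname{diag}(t)$ and

$$W(t)=\sum_{k\ge0}M(TM)^k.$$

Thus $W_{ij}$ sums the walks of positive length from $i$ to $j$, with an extra factor $t_l$ for each interior visit to $l$. Call $t$ *stable* if $W(t)$ is finite. Since $\sum_{k\ge0}(TM)^k=I+TW$, stability is equivalent to $\rho(TM)<1$. For stable $t$, define

$$\Psi(t)=\sum_{i\ne j}(1-t_i)(1-t_j+\theta t_j)\,W_{ij}(t).$$

*Initial value.* Start with $t_i=1/(1+2\theta)$ for all $i$. The row sums of $TM$ are at most $(1+\theta)/(1+2\theta)<1$, so those of $W$ are at most $(1+\theta)(1+2\theta)/\theta$. Therefore

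$$\Psi(t)\le n\cdot\frac{6\theta^2}{(1+2\theta)^2}\cdot\frac{(1+\theta)(1+2\theta)}{\theta}\le6\theta n.$$

*Rounding one coordinate.* Fix $l$ and vary $s=t_l$. Setting $s=0$ preserves stability. Let $W^0$ be the resulting matrix, and put $\varrho=W^0_{ll}$. Splitting each walk at its interior visits to $l$ gives

$$W_{ij}=W^0_{ij}+\sum_{k\ge1}s^k\varrho^{k-1}W^0_{il}W^0_{lj}.$$

So $s$ is stable exactly when $s\varrho<1$, and then

$$W_{ij}=W^0_{ij}+\frac{sW^0_{il}W^0_{lj}}{1-s\varrho},\qquad W_{lj}=\frac{W^0_{lj}}{1-s\varrho},\qquad W_{il}=\frac{W^0_{il}}{1-s\varrho}.$$

The sum defining $\Psi$ has no term with $i=j=l$. Hence there are $\psi_0,\psi_1,\psi_2\ge0$, independent of $s$, with

$$\Psi(s)=\psi_0+\frac{\psi_1s+\psi_2(1-s)}{1-s\varrho}.$$

If $\varrho\ge1$, every stable $s$ has $(1-s)/(1-s\varrho)\ge1$, so $\Psi(0)\le\Psi(s)$. If $\varrho<1$, both endpoints are stable, and

$$\Psi(s)=\frac{1-s}{1-s\varrho}\,\Psi(0)+\frac{s(1-\varrho)}{1-s\varrho}\,\Psi(1)$$

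is a convex combination. In either case we can move $t_l$ to $0$ or $1$ while preserving stability and not increasing $\Psi$.

Do this for every $l$. All entries of $t$ remain in $\{0,1,1/(1+2\theta)\}$. Each step therefore needs at most two inversions of rational matrices of polynomial bit length.

*The final partition.* Let $S=\{i:t_i=1\}$. Then $\rho(M_{SS})=\rho(TM)<1$ and $W_{XX}=Q$. The bound on $\Psi$ reads

$$\sum_{i,j\in X,\ i\ne j}Q_{ij}+\theta\sum_{i\in X}(Wt)_i\le6\theta n,\tag{3}$$

which proves the first claim. The identity $W=M+WTM$ gives $W\mathbf1\le(1+\theta)(\mathbf1+Wt)$, that is,

$$W(\mathbf1-t)\le(1+\theta)\mathbf1+\theta Wt.$$

In a row $i\in X$, the left side is $(Q\mathbf1)_i$. By (3), the right side is at most $1+\theta+6\theta n$. □

## 3 ALGORITHMS AT AND BELOW THE THRESHOLD

Below the barrier, a clipped response that is accurate enough need not give a contraction. We apply it only to the players in $S$. The players in $X$ aim for their true logit responses, which leaves them room to absorb later changes.

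### 3.1 Parameters and the Reduced Map

By Lemma 2.1(iii), we may replace $D$ with a computable integer between $D$ and $D+2$. Put $\tau=1/(400nD^4)$, obtain $q,v$ from the same lemma, and replace $q$ with $\max\{1,q\}$. Then $q\le D$, $gD\ge1$, $\tau\le g/2$, and $\mathfrak H(q)\le\mathfrak H(\kappa)+\tau$.

Using Lemma 2.2(ii), compute a rational $\bar\Delta$ that exceeds $\max\{0,\mathfrak H(q)-g\}$ by an amount in $[\tau,2\tau]$. In particular, $\bar\Delta\le\Delta+3\tau$. Set $a=\max\{1,q-D^3\bar\Delta\}$. We claim that

$$\mathfrak H(a)\le g-\tau.\tag{4}$$

This is clear if $a=1$. Otherwise $D\bar\Delta<1$, and Lemma 2.2(i) gives

$$\mathfrak H(a)\le(1-D\bar\Delta)(g+\bar\Delta-\tau)\le g+\bar\Delta-\tau-gD\bar\Delta\le g-\tau.$$

Apply Lemma 2.3 to

$$M_{ij}=\frac{(1+\tau)|A_{ij}|v_j}{av_i},\qquad 1+\theta=\frac{(1+\tau)q}{a},$$

and obtain $X,S,Q$. The parameter that controls the running time is $y=96Dna\theta$. Since $a\theta=q-a+\tau q\le D^3(\Delta+4\tau)$, we have

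$$y<1+96D^4n\Delta.\tag{5}$$

For $\xi\in[-1,1]^X$, let $x(\xi)$ solve

$$x_X=\xi,\qquad x_i=\chi_a((Ax+b)_i)\quad(i\in S),$$

and write $h(\xi)=Ax(\xi)+b$. The equations on $S$ define a contraction with factor $1/(1+\tau)$ in the norm $\max_i|x_i|/u_i$, where $u_i=v_i[(I-M_{SS})^{-1}\mathbf1]_i\ge1$. Thus $x(\xi)$ exists and is unique.

The weights $u_i$ have polynomial bit length. Iteration with rounding therefore computes $x(\xi)$ to $p$ bits in time polynomial in $B,D,p$ and the length of $\xi$ (see [A], Lemmas B.4–B.5). By (4), every player in $S$ has loss at most $g-\tau$, whatever $\xi$ is.

**Lemma 3.1.** *For $i\in X$ and all $\xi,\xi'$,*

$$|h_i(\xi)-h_i(\xi')|\le a\sum_{j\in X}Q_{ij}\frac{v_i}{v_j}|\xi_j-\xi_j'|.$$

*Proof.* Put $\delta_j=|x_j(\xi)-x_j(\xi')|/v_j$. Every $i\in[n]$ satisfies $|h_i(\xi)-h_i(\xi')|\le av_i(M\delta)_i$. Since $\chi_a$ is $1/a$-Lipschitz, $\delta_S\le M_{SS}\delta_S+M_{SX}\delta_X$. The matrix $(I-M_{SS})^{-1}$ is nonnegative, so $\delta_S\le(I-M_{SS})^{-1}M_{SX}\delta_X$. By (2), $(M\delta)_X\le Q\delta_X$. □

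### 3.2 Ordering the Remaining Players

The ratios $v_i/v_j$ may be exponentially large, so small entries of $Q$ cannot simply be discarded. A player can, however, ignore those of sufficiently large weight. For $i\in X$, put

$$r_i=16Da\sum_{j\in X\setminus\{i\}}Q_{ij},\qquad\text{so that}\qquad\sum_{i\in X}r_i\le y.$$

Say that $i$ *waits for* $j\ne i$ if $v_j<r_iv_i$. A *group* is a strongly connected component of this directed graph on $X$.

**Lemma 3.2 (Small Groups).**

*(i) Changing any coordinates $j\ne i$ for which $i$ does not wait changes $h_i$ by at most $1/(8D)$ in total.*

*(ii) Every group $G$ has $|G|\le e^{2y}$, and $v_j/v_i\le e^y$ for all $i,j\in G$.*

*Proof.* (i) If $r_i=0$, the field does not change. Otherwise each such $j$ has $v_i/v_j\le1/r_i$. Lemma 3.1 bounds the change by $2a\sum_{j\ne i}Q_{ij}/r_i=1/(8D)$.

(ii) Take a simple path from $i$ to $j$. Along an edge leaving $l$, the weight grows by a factor less than $r_l\le e^{r_l}$. Multiplying gives $v_j/v_i\le e^y$. If $|G|\ge2$, every $i\in G$ waits for a member of $G$, so $r_i>e^{-y}$. Summing over $G$ gives $|G|\le ye^y\le e^{2y}$. □

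Each group can be solved on a coarse grid. Put $\Lambda=3^{\lceil y\rceil}(D+y)$ and $\eta=1/\lceil8D(1+2\Lambda)\rceil$.

**Lemma 3.3.** *Fix a group $G$ and arbitrary values of $\xi$ outside $G$. Some $\xi_G\in(\eta\mathbb Z\cap[-1,1])^G$ satisfies $\ell(\xi_i,\tanh h_i(\xi))\le g/8$ for all $i\in G$.*

*Proof.* By Brouwer's theorem, the continuous map $\xi_G\mapsto\tanh h_G(\xi)$ has a fixed point. Round its coordinates away from zero. With the fields held fixed, Lemma 2.2(iii) bounds each loss by $\eta$. By Lemmas 2.3, 3.1, and 3.2, the rounding changes each field in $G$ by at most $a(1+7\theta n)e^y\eta\le\Lambda\eta$. Each loss is therefore at most $(1+2\Lambda)\eta\le g/8$. □

### 3.3 The Solver and Its Error Budget

**Algorithm 1** Elimination Solver

1. Compute $a,v,X,S,Q$ and the groups. Set $\xi=0$.
2. Order the groups so that no player waits for a member of a later group.
3. For each group $G$ in order, enumerate the grid of Lemma 3.3. Evaluate the losses in $G$ within $g/16$, and keep the first point at which all estimates are at most $3g/16$.
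4. Let $R=\max_i(|b_i|+\sum_j|A_{ij}|)$. Return a rational point of the cube that equals $\xi$ on $X$ and is within $\zeta=\tau/[4(1+R)^2]$ of $x(\xi)$ on $S$.

*Proof of Theorem 1.1.* The order in step 2 exists because the graph of strongly connected components is acyclic. Step 3 succeeds by Lemma 3.3, and it leaves the current group with losses at most $g/4$. Later groups contain no player for whom this group waits. By Lemma 3.2(i), they raise its losses by at most $1/(4D)\le g/4$ in total. At the end of step 3, the profile $x(\xi)$ thus has loss at most $g/2$ on $X$.

Step 4 changes each field by at most $R\zeta$, so losses on $X$ rise by at most $\tau/2$. For $i\in S$, the returned point satisfies $|x_i-\chi_a((Ax+b)_i)|\le(1+R)\zeta$. Lemma 2.1(ii) and (4) bound its loss by $g-\tau+(1+R)^2\zeta$. Hence $\mathcal L_\ell(x)\le g-\tau/2$. The remaining slack allows the bound $g$ to be certified by interval arithmetic.

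Each loss evaluation takes time polynomial in $B$, $D$, and $\log(1/\eta)$. For KL, use (1) together with $\log(2\cosh h)=|h|+\log(1+e^{-2|h|})$. There are at most $n$ groups, and each has at most

$$(1+2/\eta)^{e^{2y}}=D^{\exp(O(1+y))}$$

grid points. The running time follows from (5). □

When $\Delta=0$, we have $y<1$. Every player then waits only for players of strictly smaller weight, so all groups are singletons. At the barrier, the algorithm is a sequence of one-dimensional searches.

## 4 HARDNESS AT A LOGARITHMIC DEFICIT

The reduction of [A] attaches a long relay chain to every node of the source instance. We use only six chains that compensate for large amplification. The state of the source problem is held in many rings, each with very little excess feedback. In this section the loss is KL, and constants may depend on $K$.

### 4.1 The Source Problem

An instance of 2D-Brouwer is a Boolean circuit that colors a square grid with colors $0,1,2$. The left side has color $1$, the rest of the bottom side has color $2$, and the remaining boundary has color $0$. The task is to find a unit square whose corners show all three colors. This problem is PPAD-complete (Chen and Deng, 2009, up to renaming colors and axes).

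We need a version with shallow circuits. A *labeling* of $\{0,\dots,Z\}^k$ consists of Boolean functions $\mu_1,\dots,\mu_k$ with

$$p_r=0\ \Rightarrow\ \mu_r(p)=1,\qquad p_r=Z\ \Rightarrow\ \mu_r(p)=0.\tag{6}$$

A *cell* is a product of $k$ sets, each consisting of one integer or two consecutive integers. It is *balanced* if no $\mu_r$ is constant on it.

**Lemma 4.1 (Shallow Labelings).** *From a 2D-Brouwer instance of size $N$, one can compute in polynomial time an integer $m\le N^{O(1)}$ and a labeling of $\{0,\dots,Z\}^6$, where $Z=3^m-1$. The labeling is given by circuits of fan-in two and depth $O(\log N)$ acting on binary coordinates. Every balanced cell yields a solution of the instance in polynomial time.*

The proof is in Appendix A.

Grid coordinates will be stored in the reflected ternary Gray code. The list $\mathcal G_0$ contains the empty word. The list $\mathcal G_m$ consists of $\mathcal G_{m-1}$ prefixed by $0$, then its reversal prefixed by $1$, then $\mathcal G_{m-1}$ prefixed by $2$. It begins with $0\cdots0$ and ends with $2\cdots2$. The words with a given prefix $u$ form a contiguous copy of a shorter list or of its reversal. Consequently, each of

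$$\{u\,0\,2\cdots2,\ \ u\,1\,2\cdots2\},\qquad\{u\,1\,0\cdots0,\ \ u\,2\,0\cdots0\}\tag{7}$$

is a pair of consecutive words.

The rank of a word $d_1\cdots d_m$ is $\sum_je_j3^{m-j}$. Here $e_j=d_j$ if an even number of earlier digits equal $1$, and $e_j=2-d_j$ otherwise. Parity and iterated addition have logarithmic depth. We may therefore compute the labeling from six Gray words by a NAND circuit $\mathcal C$ of size $N^{O(1)}$ and depth $O(\log N)$. Each digit enters $\mathcal C$ as the two bits $[d_j\ge1]$ and $[d_j\ge2]$.

### 4.2 Relays and Comparators

Fix a rational $0<\beta\le\mathfrak G(K)/(2K)$. Section 4.5 will choose rational $a,P$ and a tolerance $g$ with

$$1<a\le K,\qquad 0<P<s_a,\qquad \mathfrak G(K)/2\le g\le d(P,\tanh(aP)).\tag{8}$$

By (1),

$$d(P,\tanh(aP))=\int_{\operatorname{artanh}P}^{aP}(\tanh h-P)\,dh\le KP(\tanh(aP)-P).$$

Both $P$ and $\tanh(aP)-P$ are less than one, so both are at least $\beta$. In particular, $P\le1-\beta$.

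**Lemma 4.2.** *Assume (8), and let $d(x,\tanh h)\le g$.*

*(i) If $h\ge aP+t$ with $0\le t\le1$, then $x\ge P+\beta t/(K+1)$.*

*(ii) If $h>0$, then $x\ge1-K/h$.*

*Both statements also hold with $x,h$ replaced by $-x,-h$.*

*Proof.* (i) Put $h_0=aP+t\le K+1$ and $x_0=P+\beta t/(K+1)\le\tanh(aP)$. The derivative in $h$ from (1) gives $d(P,\tanh h_0)\ge g+\beta t$. On $[P,x_0]$, the derivative in $x$ is at least $-(K+1)$. Hence $d(x_0,\tanh h_0)\ge g$. If $x<x_0$, monotonicity in each argument gives

$$d(x,\tanh h)>d(x_0,\tanh h)\ge d(x_0,\tanh h_0)\ge g,$$

a contradiction.

(ii) By (1), $(1-x)h\le g+\log2$. This is at most $K$, because $g\le\mathfrak G(K)\le K-1$. □

A *relay* is a player whose field is $a$ times the value of its predecessor. By part (i) with $t=0$, relays preserve both $[P,1]$ and $[-1,-P]$.

For an affine form $\varphi$ in other players' values, an *$\omega$-comparator for $\varphi$* is a player with field $K\varphi/\omega^2$. By part (ii), its value is at least $1-\omega$ when $\varphi\ge\omega$, and at most $-1+\omega$ when $\varphi\le-\omega$. This step is specific to KL: under the residual loss, a large field does not force a value close to $\pm1$.

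Represent true by $[15/16,1]$ and false by $[-1,-15/16]$. On such inputs $x,x'$, a $1/16$-comparator for $1-x-x'$ computes NAND.

### 4.3 Storing a Grid Coordinate

Set

$$U=\frac{4K}{\beta},\qquad\omega=\frac{\beta^2}{52m(K+1)}.$$

These choices give $U\omega\le\beta/(2m)$, $26\omega\le\beta/2$, and $(2m+1)\omega\le\beta$.

A *ring* stores one ternary digit. It has a threshold $\vartheta>0$ and is controlled by a player $w$, called its *driver*. It contains $\omega$-comparators $c^-$ for $w+\vartheta$ and $c^+$ for $w-\vartheta$. It also contains a *head* $z_0$, followed by relays $z_1,\dots,z_L$. The field of the head is

$$a(1+1/m)\,z_L+U(c^-+c^+).\tag{9}$$

When $|w|\le\vartheta-\omega$, the two comparators nearly cancel. The feedback in (9) then keeps the head out of two short intervals, one next to $P$ and one next to $-P$.

**Lemma 4.3 (One Ring).** *In every profile with $\mathcal L_d\le g$:*

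*(i) If $w\ge\vartheta+\omega$, then $z_0\ge P+26\omega$.*

*(ii) If $w\ge-\vartheta+\omega$, then $z_0\notin(P,P+26\omega)$.*

*Both statements also hold with $w,z_0$ replaced by $-w,-z_0$.*

*Proof.* (i) Both comparators are at least $1/2$, so the field (9) is at least $U-2K\ge2K/\beta$. Lemma 4.2(ii) gives $z_0\ge1-\beta/2\ge P+26\omega$.

(ii) Here $c^-\ge1-\omega$ and $c^+\ge-1$. If $z_0\ge P$, the relays give $z_L\ge P$. The field is then at least

$$aP+\beta/m-U\omega\ge aP+\beta/(2m).$$

Lemma 4.2(i) gives $z_0\ge P+\beta^2/(2m(K+1))=P+26\omega$.

The mirrored statements follow by exchanging the two comparators and reversing signs. □

A *register* consists of $m$ rings with a common driver and thresholds $\vartheta_j=2(m+1-j)\omega$, for $j=1,\dots,m$. We read it thirteen times. For $k=1,\dots,13$, put $P_k=P+(2k-1)\omega$, and attach to every head two $\omega$-comparators, for $z_0+P_k$ and $z_0-P_k$.

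Reading $k$ is *clean* if all $2m$ of its forms have absolute value at least $\omega$. It then defines a ternary word, whose $j$th digit is the number of positive forms at ring $j$. Its comparators hold this word in the input format of $\mathcal C$.

**Lemma 4.4 (Register).** *In every profile with $\mathcal L_d\le g$, at most one reading of a register is not clean. The set $I$ of Gray ranks of the clean readings consists of one integer or two consecutive integers. If $w\ge P$, then $I=\{Z\}$. If $w\le-P$, then $I=\{0\}$.*

*Proof.* Call a ring *settled* if $|z_0|\notin(P,P+26\omega)$. A settled ring spoils no reading and shows the same digit in all thirteen. If every ring is settled, the first two claims follow.

Suppose that $w\ge0$ and ring $j$ is unsettled. By Lemma 4.3(ii), its head lies in $(-P-26\omega,-P)$. The mirror of (ii) excludes $w\le\vartheta_j-\omega$, and (i) excludes $w\ge\vartheta_j+\omega$. Thus $|w-\vartheta_j|<\omega$. The thresholds are $2\omega$ apart, so no other ring is unsettled.

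Every $j'>j$ has $w>\vartheta_{j'}+\omega$ and therefore shows digit $2$. The earlier rings show a fixed prefix $u$. Since the $P_k$ are also $2\omega$ apart, ring $j$ spoils at most one reading. In the other readings it shows $0$ or $1$. All clean words therefore belong to the first pair in (7).

For $w\le0$, the mirrored argument gives the second pair in (7). Finally, $P\ge(2m+1)\omega=\vartheta_1+\omega$, so the last two claims follow from Lemma 4.3(i) and its mirror. □

### 4.4 Closing the Loops and Decoding

Take six registers with drivers $w_1,\dots,w_6$. For each $k\le13$, build a copy of $\mathcal C$ from $1/16$-comparators, and give it reading $k$ of every register.

For each $r\le6$, add a *vote*: an $\omega$-comparator for the sum of the thirteen outputs computing $\mu_r$. Follow the vote with a chain of $L'$ relays. The last relay of this chain is the driver $w_r$.

**Lemma 4.5 (Decoding).** *In every profile with $\mathcal L_d\le g$, the sets from Lemma 4.4 form a balanced cell $I_1\times\dots\times I_6$.*

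*Proof.* Each register spoils at most one value of $k$. Hence at least seven copies of $\mathcal C$ receive only clean readings. Each of these copies outputs the labels of a point in the cell.

Suppose that $\mu_r=1$ throughout the cell. The sum entering vote $r$ is then at least $7\cdot\frac{15}{16}-6>\omega$. The vote is at least $1-\omega\ge P$, and the relays give $w_r\ge P$. By Lemma 4.4, $I_r=\{Z\}$, which contradicts (6).

If $\mu_r=0$ throughout the cell, the same argument gives $I_r=\{0\}$, again contradicting (6). □

### 4.5 Spectral Control and Size

Decoding works for all positive lengths $L,L'$. We now choose them, together with $a$ and $P$, so that a positive vector $v$ satisfies $|A|v\le Kv$.

*Proof of Theorem 1.2.* We first assign weights to drivers, comparators, and heads.

- Each driver has weight $1$.
- An $\omega'$-comparator for $\varphi_0+\sum_j\varphi_jx_j$ has weight $(\omega')^{-2}\sum_j|\varphi_j|v_j$. Its row then satisfies $(|A|v)_i=Kv_i$.
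- Each head has weight $3mU(v_{c^-}+v_{c^+})$.

These rules are acyclic and do not involve $a,P,L,L'$. From a driver to a vote, the weight grows by a factor $m^{O(1)}$ four times, and by a constant factor at each level of $\mathcal C$. The largest weight $V$ of a vote is therefore $N^{O(1)}$. Also $V\ge4$. Put

$$k_0=\lceil\log_2V\rceil,\qquad\sigma=\frac{36k_0}{n},\qquad a=\frac{K}{1+\sigma},\qquad L=\Big\lfloor\frac{n}{18m}\Big\rfloor,\qquad L'=\Big\lfloor\frac n{18}\Big\rfloor,$$

and let $g=\mathfrak G(K)-2K\sigma$.

If $C$ is large enough, then $n\ge36m$, $\sigma\le1$, $a>1$, and $g\ge\mathfrak G(K)/2$. Since $\mathfrak G$ is $1$-Lipschitz, $\mathfrak G(a)\ge g+K\sigma$. Lemma 2.2(ii) thus finds a rational $P$ satisfying (8) in time $\operatorname{poly}(n)$. Moreover $L\ge n/(36m)$ and $L'\ge n/36$, so

$$(1+\sigma)^L\ge1+\sigma L\ge1+2/m,\qquad(1+\sigma)^{L'}\ge2^{\sigma L'}\ge V.\tag{10}$$

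*Gain.* Give each relay other than a driver the weight of its predecessor divided by $1+\sigma$. Its row holds with equality. By (10), a driver's row satisfies

$$(|A|v)_i\le aV(1+\sigma)^{-(L'-1)}=KV(1+\sigma)^{-L'}\le K.$$

A head's row satisfies

$$\frac{(|A|v)_i}{v_i}\le a\,\frac{1+1/m}{1+2/m}+\frac1{3m}\le K\Big(\frac{m+1}{m+2}+\frac1{m+2}\Big)=K.$$

Hence $|A|v\le Kv$, and $\rho(|A|)\le K$. Add a separate pair of players, each with field $K$ times the other's value. The gain is now exactly $K$.

*Size.* There are $6mL+6L'\le2n/3$ relays. The other players number $N^{O(1)}$, which is at most $n/3$ for large $C$. Add isolated players with zero field to reach $n$.

*Game realization.* The diagonal of $A$ is zero, and every row has $|b_i|+\sum_j|A_{ij}|=O(m^2)$, which is at most $N^C$ for large $C$. For pure actions $s\in\{-1,1\}^n$, give player $i$ the payoff $s_i(As+b)_i/N^C$. This is a polymatrix game with payoffs in $[-1,1]$, and its logit response at rationality $N^C$ is $F$ ([A], Proposition F.1).

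Finally, $2K\sigma=72Kk_0/n\le C\log N/n$ for large $C$. Every profile in the statement of the theorem thus has $\mathcal L_d\le g$. Lemmas 4.5 and 4.1 decode it. □

### 4.6 Matching the Two Bounds

*Proof of Corollary 1.3.* On $\mathrm{Logit}(f)$, the parameter $D$ is bounded and $\Delta\le f(n)$. For a constant $C_1$ depending on $K$, Theorem 1.1 gives running time

$$\exp\big(\exp(C_1(1+nf(n)))\big)\operatorname{poly}(B).$$

This proves (a) with $c_1=1/(2C_1)$, and it proves the time bound in (b). Composing that bound with a polynomial-time reduction would solve 2D-Brouwer in time $2^{N^{o(1)}}$, contrary to H.

For the lower bounds, apply Theorem 1.2. Use Lemma 2.2(ii) to choose a rational tolerance whose deficit lies between $C\log N/n$ and $2C\log N/n$.

For (c), take $n=N^{C'}$ with an integer $C'\ge\max\{C,2C/\epsilon\}$. The reduction is polynomial, and the deficit is at most $\epsilon\log n/n$. Membership in PPAD holds for all rational $A,b$ and $g>0$, with answers certified by interval evaluation ([A], Corollary G.2).

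For (d), take $\gamma$ rational and $n=2^{\lceil N^{\gamma/2}\rceil}$. For large $N$ we have $n\ge N^C$ and $\log\log n\ge(\gamma/4)\log N$. The deficit is then at most $c_2\log\log n/n$, where $c_2=8C/\gamma$. A polynomial-time solver would solve the source instance in time $2^{O(N^{\gamma/2})}$, contrary to H. □

## 5 CONCLUSION

The accuracy barrier of [A] lies on the tractable side of the transition. Beneath it, at fixed gain, the complexity of the regularized gap is governed by $n\Delta$. Under H, polynomial time ends when this product has order $\log\log n$, and PPAD-completeness begins when it has order $\log n$.

Our registers need comparators of increasing precision, so we do not know whether these two scales persist at fixed rationality or for the residual loss. Residual tolerances of at least $2/3$ that lie a constant below the barrier also remain unclassified. Finally, our running time at the barrier is polynomial in $1/g$, which leaves open exponentially small tolerances when the gain is at most one or very close to one.

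## REPRODUCIBILITY STATEMENT

All results are proved in Sections 2–4 and Appendix A, apart from the cited statements. No claim relies on numerical computation.

## AI USE STATEMENT

An AI language model produced the arguments and the text. The proofs have not been checked by a proof assistant.

## REFERENCES

[A] Anonymous. Sharp accuracy thresholds for entropy-regularized binary games. Submitted to ICLR 2027, 2026.

A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3):307–328, 2004.

L. Avena and A. Gaudillière. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723, 2013.

L. Avena, F. Castell, A. Gaudillière, and C. Mélot. Intertwining wavelets or multiresolution analysis on graphs through random forests. arXiv:1707.04616, 2017.

X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, 410(44):4448–4456, 2009.

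C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1):195–259, 2009.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. *Journal of the ACM*, 71(5), Article 31, 2024.

S. Friedrichs, M. Függer, and C. Lenzen. Metastability-containing circuits. arXiv:1606.06570, 2016.

K. A. Hansen, Y. Li, and X. Nie. Complexity of autobidding equilibria in GSP sponsored shopping. arXiv:2610.13716, 2026.

R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10(1):6–38, 1995.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016. arXiv:1606.04550.

A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

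T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

## A LABELINGS OF LOGARITHMIC DEPTH

This appendix proves Lemma 4.1. We first convert the coloring into a planar labeling. We then add four coordinates that search for the gate values of the labeling circuit.

### A.1 From Three Colors to Two Labels

Let the source coloring $c$ be defined on $\{0,\dots,E\}^2$, with $E\ge1$. Put $Z_0=3E+2$, and color each $p\in\{0,\dots,Z_0\}^2$ with $c(\lfloor p/3\rfloor)$.

For $r=1,2$, set $\nu_r(p)=1$ exactly when $p$ has a nonzero color and color $r$ occurs within max-norm distance one of $p$. As the only exceptions, set $\nu_2(0,0)=\nu_2(1,0)=1$.

These functions satisfy (6). The left side has color $1$. Each bottom point other than the two exceptions has a nonzero color and lies within distance one of color $2$. The last three columns avoid color $1$, and the top three rows avoid color $2$.

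Consider a balanced cell. It contains neither exceptional point, since it would otherwise have color $1$ throughout and $\nu_1$ would be constant. It contains a point of color $0$, since otherwise any color $r$ present in it would give $\nu_r=1$ throughout. Each $\nu_r$ takes the value $1$ on the cell, so colors $1$ and $2$ occur within distance one of it.

All three colors therefore occur in a $4\times4$ patch. The map $p\mapsto\lfloor p/3\rfloor$ sends this patch into a unit square, which solves the source instance.

### A.2 Searching for Transcripts

For each $\alpha\in\{0,1\}^2$, partition the planar grid into *$\alpha$-blocks* according to the value of $\lfloor(p+\alpha)/2\rfloor$. Each block has at most four points. Every planar cell lies within an $\alpha$-block for some $\alpha$.

Build a circuit that takes the index of an $\alpha$-block and computes $\nu_1,\nu_2$ at all its points. Pad the four circuits to a common number $s=N^{O(1)}$ of gates, listed in topological order. The *transcript* $T_\alpha(p)<2^s$ is the integer whose bits are the gate values on the block containing $p$, with the first gate most significant.

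An integer $t$ can be compared with $T_\alpha(p)$ in depth $O(\log N)$. If $t\ge2^s$, it is larger. Otherwise, check in parallel whether each of its $s$ bits equals the value of the corresponding gate, computed from the circuit input and the earlier bits of $t$. If all checks pass, then $t=T_\alpha(p)$. If not, the first failure is the most significant position at which the two numbers differ, and the bit of $t$ there decides the comparison.

Choose the least $m$ with $Z=3^m-1\ge\max\{Z_0,2^{s+1}\}$. Write a point of $\{0,\dots,Z\}^6$ as $(p_1,p_2,(t_\alpha)_\alpha)$, and put $\bar p_r=\min\{p_r,Z_0\}$. Call $t_\alpha$ *correct* if $\lfloor t_\alpha/2\rfloor=T_\alpha(\bar p)$. Define the six labels as follows.

- The label of $t_\alpha$ is $1$ exactly when $t_\alpha\le2T_\alpha(\bar p)$.
- The label of $p_r$ is $\nu_r(\bar p)$ if some $t_\alpha$ is correct. Otherwise it is $1$ exactly when $p_r=0$.

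Both rules satisfy (6). The first is computed from the parity of $t_\alpha$ and the comparison of $\lfloor t_\alpha/2\rfloor$ with the transcript. In the second, $\nu_r(\bar p)$ is a bit of any correct $t_\alpha$, selected by the parities of the coordinates of $\bar p$. All labels thus have circuits of polynomial size and depth $O(\log N)$.

Now take a balanced cell. Its image under the map to $\bar p$ is a planar cell, which lies in some $\alpha$-block. For this $\alpha$, the transcript has a constant value $T$ on the cell. The label of $t_\alpha$ is not constant, so the corresponding side of the cell is $\{2T,2T+1\}$. Hence $t_\alpha$ is correct at every point of the cell, and the first two labels equal $\nu_1(\bar p),\nu_2(\bar p)$ throughout. The planar cell is therefore balanced, and Section A.1 converts it into a solution. □
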